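# The Price of Observing: Tight bounds for turning real experiments into thought experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbero, Schulz, Velázquez-Quesada and Xie give two readings of a language with knowledge, announcements and interventions. An intervention is either imagined, or carried out while some variables are measured. They remark that, on finite signatures, the second reading can be translated into the first by using larger formulas. We determine the price, counted in occurrences of the knowledge operator, for translations that keep the signature and the (finite, recursive, single-agent) model. In the worst case, one knowledge operator under $d$ experiments with $r$ outcomes each turns into exactly $r^d$ operators. Our main result concerns *every* formula. Fix a formula, let each observable take up to $q$ values, and allow additional unobserved exogenous variables. In the worst such signature, the cost of the best translation is either bounded or $\Theta(q^a)$ for a positive integer $a$. The exponent has a simple semantic description and is computable. The lower bound combines secret sharing with the parity argument of Rivest and Vuillemin.

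## 1 Introduction

What an agent knows after an experiment depends on what she knew before and on what she sees. So it should be possible to describe her later knowledge in terms of her earlier knowledge about hypothetical outcomes. This paper asks how large such a description has to be.

**Example 1.1.** Mira wonders whether a component is broken ($B=1$). She connects it to a tester with a dial $P$ and a meter $L$. She turns the dial to the positions $1,\dots,d$ and reads the meter each time. The formula
$$\theta_d:=[P{=}1]\cdots[P{=}d]\,K(B{=}0)$$
says that she then knows that the component is intact. We can also say this by going through all sequences of readings: if this sequence is the one that would occur, then Mira already knows that it would occur only with an intact component.

Barbero, Schulz, Velázquez-Quesada and Xie (2023) provide the logic for this example. Building on Halpern (2000) and Barbero et al. (2020), they give a semantics without observables, for thought experiments, and a semantics with observables, for real ones. Their prediction axiom PD is the case distinction just described. At the end of their Section 5 they announce an embedding of the second semantics into the first that increases the size of formulas, and they defer the details. We know of no lower bound for this embedding.

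We first show that for $\theta_d$ not a single case can be saved. Other formulas admit large savings, however. For instance, $K\theta_d$ is equivalent to $K(B{=}0)$. Our main theorem determines the possible saving for each formula, up to a constant factor, as the instruments become finer and hidden exogenous variables may be added. We assign to the formula a computable integer $a$, its *degree*. If observables take up to $q$ values, then $O(q^a)$ knowledge operators always suffice. If $a\geq1$, then $\Omega(q^a)$ are needed in some such signature. So no formula has a cost of order $\log q$, $q\log q$ or $q^{3/2}$.

The closest earlier work concerns the succinctness of public announcements (Lutz 2006; French et al. 2011; van Ditmarsch et al. 2014) and the number of modal operators needed after a change of Boolean basis (Berkholz et al. 2024). Those lower bounds are proved for specially designed formulas. Here the formula is arbitrary, and the hard models must be built from it.

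The tools we combine are known. Knowledge operators are read as oracle queries, in the spirit of Gottlob (1995). The hard models use the secret sharing scheme of Shamir (1979). The parity argument is that of Rivest and Vuillemin (1976). We pass from the degree of a polynomial to its number of monomials by substituting a small gadget, as in communication complexity (cf. Sherstov 2011), and monomials bound the depth of decision trees with conjunctive queries (see Knop et al. 2020). Computability rests on the guarded fragment (Andréka et al. 1998; Grädel 1999).

Section 2 recalls the two semantics. Section 3 settles the worst case. Section 4 introduces the degree and states the main results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Causal models with observables

The models and the language are those of Barbero et al. (2023).

**The structure.** A *signature* $\mathcal S$ consists of finitely many variables, each exogenous or endogenous, a finite non-empty range $\mathcal R(Y)$ for each variable $Y$, and a set $\mathcal O$ of variables called *observables*. A set of *laws* $\mathcal F$ gives each endogenous variable $V$ a function $F_V$ of the other variables. The variables on which $F_V$ really depends are the *parents* of $V$. We assume throughout that the parent relation is acyclic. A valuation *complies* with $\mathcal F$ if it gives each endogenous $V$ the value computed by $F_V$.

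**Definition 2.1 (Model).** A *model* is a pair $\langle\mathcal F,T\rangle$, where $T$ is a non-empty set of valuations that comply with $\mathcal F$ and agree on $\mathcal O$.

**Interventions.** An *assignment* $e$ gives values to some of the variables. The laws $\mathcal F_e$ make the assigned endogenous variables constant. For a complying valuation $A$, let $A_e$ be the unique valuation that follows $e$, agrees with $A$ on the other exogenous variables, and complies with $\mathcal F_e$. Put $T_e=\{A_e:A\in T\}$.

We write $\iota;e$ for the assignment $\iota$ overridden and extended by $e$. Then $(\mathcal F_\iota)_e=\mathcal F_{\iota;e}$ and $(A_\iota)_e=A_{\iota;e}$.

**The language.** Formulas are given by
$$\varphi::=Y{=}y\mid\neg\varphi\mid\varphi\wedge\varphi\mid K\varphi\mid[\varphi!]\varphi\mid[e]\varphi .$$
They are evaluated at $\langle\mathcal F,T\rangle,A$ with $A\in T$. The atom $Y{=}y$ holds if $A(Y)=y$, and $K\varphi$ holds if $\varphi$ holds at all members of $T$. The formula $[\alpha!]\varphi$ holds if $\alpha$ fails, or if $\varphi$ holds after restricting $T$ to the valuations satisfying $\alpha$. The two semantics differ only on interventions.

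- *Without observables* ($\models^W$), $[e]\varphi$ holds if $\varphi$ holds at $\langle\mathcal F_e,T_e\rangle,A_e$. Agreement on $\mathcal O$ plays no role here and need not be preserved.
- *With observables* ($\models^O$), the set $T_e$ is moreover restricted to the valuations that agree with $A_e$ on $\mathcal O$.

**Definition 2.2 (Translation, cost).** A *translation* of $\varphi$ over $\mathcal S$ is a formula $\psi$ over $\mathcal S$ such that, at every pointed model over $\mathcal S$,
$$M,A\models^O\varphi\quad\text{iff}\quad M,A\models^W\psi .$$
The number $\mathrm{cost}_{\mathcal S}(\varphi)$ is the least number of occurrences of $K$ in such a $\psi$.

A translation may use announcements and interventions freely. Every lower bound on cost is also a lower bound on length.

## 3 The worst case

Without observables, each knowledge operator extracts one bit from the epistemic state. Fix $\mathcal F$. A *query* has the form "does $T$ meet $Q$?", where $Q$ is any set of valuations complying with $\mathcal F$.

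**Lemma 3.1.** Let $\psi$ contain $k$ occurrences of $K$. There is a binary decision tree of queries, of depth at most $k$ and with a set of valuations at each leaf, such that for all $T$ and $A\in T$: $\langle\mathcal F,T\rangle,A\models^W\psi$ iff $A$ belongs to the set at the leaf reached by $T$.

*Proof.* For each assignment $\iota$ and each set $G$ of complying valuations, we build such a tree for the statement $\langle\mathcal F_\iota,(T\cap G)_\iota\rangle,A_\iota\models^W\psi$, where $A\in T\cap G$. We use induction on $\psi$.

An atom needs no query. For negation, complement the leaf sets. For conjunction, run the two trees in turn and intersect their outputs. For $[e]\chi$, use the tree for $\chi$ with $\iota;e$ in place of $\iota$.

For $K\chi$, run the tree for $\chi$, obtaining a set $D$, and ask whether $T$ meets $G\setminus D$. Output the empty set if it does, and the set of all valuations otherwise.

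For $[\alpha!]\chi$, run the tree for $\alpha$, obtaining $D$. Then run the tree for $\chi$ with $G\cap D$ in place of $G$, obtaining $D'$. Output the union of $D'$ and the complement of $D$. ∎

**Theorem 3.2 (Worst case).**

1. Suppose the tuple of observables of $\mathcal S$ has $r$ possible values. If the occurrences of $K$ in $\varphi$ lie in the scope of $d_1,\dots,d_k$ intervention operators respectively, then $\mathrm{cost}_{\mathcal S}(\varphi)\le r^{d_1}+\dots+r^{d_k}$.
2. For all $r\ge2$ and $d\ge1$ there is a signature $\mathcal S$ with one observable, taking $r$ values, such that $\mathrm{cost}_{\mathcal S}(\theta_d)=r^d$.

*Proof.* Part 1 iterates the idea of axiom PD; see Appendix A.2.

For part 2, take exogenous variables $B\in\{0,1\}$, $P\in\{0,\dots,d\}$ and $U_1,\dots,U_d\in\{0,\dots,r-1\}$. The observable $L$ is $0$ if $P=0$, and equals $U_P$ otherwise. For $E\subseteq\{0,\dots,r-1\}^d$, let $T^E$ consist of the complying valuations with $P=0$ in which $B=0$ or $(U_1,\dots,U_d)\in E$.

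The valuations with $P=B=0$ belong to every $T^E$. At the one with $(U_1,\dots,U_d)=\vec u$, the formula $\theta_d$ holds iff $\vec u\notin E$. So different sets $E$ reach different leaves in the tree of any translation. That tree has at least $2^{r^d}$ leaves, and hence depth at least $r^d$. ∎

One binary observable thus already gives an exponential gap in length.

**Remark 3.3.** One might hope to save by first merging consecutive interventions. The axiom $\mathbf A_{[][]}$ of Barbero et al. (2023, extended version) does this, but with observables it fails for consequents containing $K$. Let $L=\min(B,P)$, with $B,P$ binary and $L$ observable, and let $T$ contain the two valuations with $P=0$. At the one with $B=0$, the formula $[P{=}1][P{=}0]K(B{=}0)$ is true and $[P{=}0]K(B{=}0)$ is false.

Any correct way of merging is expensive. By Theorem 3.2, in the signature of part 2, a formula without nested interventions that is $\models^O$-equivalent to $\theta_d$ has at least $r^{d-1}$ knowledge operators. Our proofs are semantic and do not use the axiom system.

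## 4 The degree of a formula

From now on, fix a signature $\mathcal S_0$ with ranges $\mathcal R_0$, and a formula $\varphi$ over it. We let the instruments become finer and the hidden state richer.

**Definition 4.1 (Extension).** An *extension* of $\mathcal S_0$ is a finite signature obtained by enlarging the ranges of observables and adding unobserved exogenous variables. For $q$ at least the size of each $\mathcal R_0(O)$ with $O\in\mathcal O$, let $c_\varphi(q)$ be the maximum of $\mathrm{cost}_{\mathcal S}(\varphi)$ over the extensions $\mathcal S$ in which each observable has at most $q$ values.

The maximum exists by Theorem 3.2.

**Frames.** It is convenient to evaluate formulas on the original valuations while recording the interventions made so far. Let $I$ be the finite set of assignments over $\mathcal S_0$.

**Definition 4.2 (Frame).** A *frame* is a finite non-empty set $\Omega$ with the following data. Each point has a *label*, which is a set of expressions $[\iota]Y{=}y$ over $\mathcal S_0$. Each $J\subseteq I$ has an equivalence relation $\sim_J$, with classes $C_J(u)$. The relation $\sim_\emptyset$ is universal, and $\sim_{J'}$ refines $\sim_J$ whenever $J\subseteq J'$.

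For $u\in X\subseteq C_J(u)$, truth at $(X,\iota,J,u)$ is defined by the Boolean clauses and the following ones.

- $Y{=}y$ holds if $[\iota]Y{=}y$ is in the label of $u$.
- $K\chi$ holds if $\chi$ holds at $(X,\iota,J,v)$ for all $v\in X$.
- $[\alpha!]\chi$ holds if $\alpha$ fails or $\chi$ holds at $(X^\alpha,\iota,J,u)$. Here $X^\alpha$ is the set of $v\in X$ such that $\alpha$ holds at $(X,\iota,J,v)$.
- $[e]\chi$ holds if $\chi$ holds at $(X\cap C_{J'}(u),\iota',J',u)$, where $\iota'=\iota;e$ and $J'=J\cup\{\iota'\}$.

A formula holds *at the point* $u$ if it holds at $(\Omega,\emptyset,\emptyset,u)$.

The *frame of a model* $M=\langle\mathcal F,T\rangle$ over an extension has $\Omega=T$. The label of $A$ lists the expressions with $A_\iota(Y)=y$. We put $A\sim_JA'$ if $A_\iota$ and $A'_\iota$ agree on $\mathcal O$ for every $\iota\in J$. Truth in this frame is $\models^O$ (Lemma A.1).

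**Truncation.** Call a reading new if it is neither a value of $\mathcal S_0$ nor the value shown at the start. The set of *new readings* of $A$ under $J$ is
$$Z_J(A)=\{(O,A_\iota(O)):O\in\mathcal O,\ \iota\in J,\ A_\iota(O)\notin\mathcal R_0(O)\cup\{A(O)\}\}.$$
It is constant on each $\sim_J$-class and grows with $J$.

**Definition 4.3 (Degree).** The *$a$-truncation* $M^{(a)}$ is obtained from the frame of $M$ by splitting into singletons every class $C_J(A)$ with $|Z_J(A)|>a$. The *degree* of $\varphi$ is the least $a\geq0$ such that, for every model $M$ over every extension, $\varphi$ holds at the same points in $M^{(a)}$ as in $M$.

In $M^{(a)}$ the agent becomes omniscient as soon as she has seen more than $a$ new readings. The degree is the least threshold at which $\varphi$ cannot notice this change. It is at most $|\mathcal O|$ times the nesting depth of interventions in $\varphi$.

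**Example 4.4.** Let $\mathcal S_0$ have exogenous variables $B\in\{0,1\}$ and $P\in\{0,\dots,d\}$, and an endogenous variable $L\in\{0,1\}$ as its only observable. Consider
$$\eta_d:=K[P{=}1]\cdots[P{=}d]\big(K(B{=}0)\vee K(B{=}1)\big),$$
which says that Mira knows beforehand that the tests will settle the matter. Take an extension in which $L=0$ for $P=0$ and $L=P+1$ otherwise. Let $T$ consist of the two valuations with $P=0$. At the one with $B=0$, both $\theta_d$ and $\eta_d$ are false, but they are true in every $a$-truncation with $a<d$. So both have degree $d$.

The formula $[P{=}0]\theta_d$ nests $d+1$ interventions and still has degree $d$, since one of them sets $P$ to its original value. The formula $K\theta_d$ has degree $0$, since in every truncation it says that $B=0$ at all points.

**Theorem 4.5 (Cost of an arbitrary formula).** Let $\varphi$ have degree $a$. If $a=0$, then $c_\varphi$ is bounded. If $a\geq1$, then
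$$c_\varphi(q)=\Theta(q^a)\qquad(q\to\infty),$$
with constants depending on $\varphi$ and $\mathcal S_0$. The lower bound holds even for translations that need only be correct on the models with one suitably chosen set of laws.

*Proof.* See Appendices A.2 and A.3. ∎

**Theorem 4.6.** The degree is computable from $\mathcal S_0$ and $\varphi$.

*Proof.* See Appendix A.4. ∎

The counting argument of Section 3 does not suffice for Theorem 4.5. For instance, $\eta_d$ has the same truth value throughout a model, so there are only two outcomes to count.

Instead we start from one model on which $\varphi$ notices the difference between the thresholds $a-1$ and $a$. We place subsets of this model at $\Theta(q^a)$ locations. The readings carry shares of a secret, so that $a$ new readings identify both the location and the subset, while fewer do not tell the subsets at a location apart. The locations form a group of order a power of two, and this symmetry forces any translation to make a number of queries proportional to the number of locations.

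The definitions of Section 2 also make sense for infinite ranges. There the embedding fails for every formula of positive degree.

**Corollary 4.7.** If $\varphi$ has positive degree, then there is a signature with finitely many variables and countable ranges over which $\varphi$ has no translation.

*Proof.* See the end of Appendix A.3. ∎

## 5 Conclusions

The case distinction in the prediction axiom is exactly optimal in the worst case. For a given formula it can be shortened by dropping the knowledge operators from all cases with more new readings than the degree. Over the extensions of Definition 4.1, and for positive degree, no other method saves more than a further constant factor.

Our results count knowledge operators, so they bound length only from below. The lower bound of Theorem 4.5 also uses a hidden variable with about $q^a$ values. If the set of variables is fixed and all ranges have size $q$, the causal structure limits how much information the experiments can carry. We do not know whether the exponents are always integers in that setting.

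## A Appendix

### A.1 Two lemmas on frames

**Lemma A.1.** A formula over $\mathcal S_0$ holds at $A$ in the frame of $M$ iff it holds at $M,A$ under $\models^O$.

*Proof.* We show by induction that $\chi$ holds at $(X,\iota,J,A)$ iff $\langle\mathcal F_\iota,X_\iota\rangle,A_\iota\models^O\chi$, whenever $X_\iota$ agrees on $\mathcal O$. Atoms, Booleans and $K$ are immediate. For announcements, the induction hypothesis shows that $(X^\alpha)_\iota$ is the set of members of $X_\iota$ satisfying $\alpha$. For interventions, use $(A_\iota)_e=A_{\iota'}$. Since $X\subseteq C_J(A)$, the set $X\cap C_{J'}(A)$ consists of those $A'\in X$ for which $A'_{\iota'}$ and $A_{\iota'}$ agree on $\mathcal O$. ∎

A *covering* is a map $h$ between frames that preserves labels and sends each class $C_J(u)$ onto $C_J(h(u))$.

**Lemma A.2.** If $h$ is a covering, the same formulas hold at $u$ and at $h(u)$.

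*Proof.* Let $h(u)\in X'\subseteq C_J(h(u))$ and $X=C_J(u)\cap h^{-1}(X')$. We show by induction that $(X,\iota,J,u)$ and $(X',\iota,J,h(u))$ satisfy the same formulas.

The map $h$ sends $X$ onto $X'$, and the hypotheses remain true when $u$ is replaced by any member of $X$. This gives the case of $K$. It also gives $X^\alpha=C_J(u)\cap h^{-1}(X'^\alpha)$, which settles announcements. For interventions, observe that
$$X\cap C_{J'}(u)=C_{J'}(u)\cap h^{-1}\big(X'\cap C_{J'}(h(u))\big).$$
The other cases are immediate. ∎

### A.2 Proof of the upper bounds in Theorems 3.2 and 4.5

Let $\varphi$ have degree $a$. Fix an extension in which each observable has at most $q$ values.

The *record* of $A$ at $\iota$ is the function $\rho$ on $\mathcal O$ with $\rho(O)=\mathsf{same}$ if $A_\iota(O)=A(O)$, and $\rho(O)=A_\iota(O)$ otherwise. Two valuations of one model have the same record at $\iota$ iff they give the same readings under $\iota$.

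Having record $\rho$ at $\iota$ is expressed by a $K$-free formula $\delta_{\iota,\rho}$ with one conjunct per observable. The conjunct is $\bigvee_o(O{=}o\wedge[\iota]O{=}o)$ if $\rho(O)=\mathsf{same}$, and $\neg(O{=}o)\wedge[\iota]O{=}o$ if $\rho(O)=o$. Let $Z(\rho)$ be the set of pairs $(O,\rho(O))$ with $\rho(O)\notin\mathcal R_0(O)\cup\{\mathsf{same}\}$.

**The translation.** For $\iota\in I$ and a set $Z$ of readings, let $\mathrm{tr}_{\iota,Z}$ commute with $\neg$, $\wedge$ and $[\cdot\,!]$, and put
$$
\begin{aligned}
\mathrm{tr}_{\iota,Z}(Y{=}y)&=[\iota]Y{=}y,\\
\mathrm{tr}_{\iota,Z}(K\chi)&=\begin{cases}K\,\mathrm{tr}_{\iota,Z}(\chi)&\text{if }|Z|\le a,\\ \mathrm{tr}_{\iota,Z}(\chi)&\text{otherwise,}\end{cases}\\
\mathrm{tr}_{\iota,Z}([e]\chi)&=\bigwedge_\rho\,[\delta_{\iota',\rho}!]\;\mathrm{tr}_{\iota',Z\cup Z(\rho)}(\chi),\qquad\text{where }\iota'=\iota;e.
\end{aligned}
$$

**Correctness.** Let $M=\langle\mathcal F,T\rangle$, let $A\in X\subseteq C_J(A)$ in the frame of $M$, and put $Z=Z_J(A)$. Let $X^\circ=X$ if $|Z|\le a$, and $X^\circ=\{A\}$ otherwise. We claim that
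$$\langle\mathcal F,X\rangle,A\models^W\mathrm{tr}_{\iota,Z}(\chi)\quad\text{iff}\quad\chi\text{ holds at }(X^\circ,\iota,J,A)\text{ in }M^{(a)}.$$

We use induction on $\chi$. If $|Z|>a$, the translated formula is $K$-free, so its truth at $A$ does not depend on $X$. We may therefore assume $X=X^\circ$. All members of $X$ have the same set $Z_J$, so atoms, Booleans, $K$ and announcements follow directly.

For $[e]\chi$, exactly one $\delta_{\iota',\rho}$ holds at $A$. Announcing it leaves $X'=X\cap C_{J'}(A)$, and $Z\cup Z(\rho)=Z_{J'}(A)$. The set $X'^\circ$ is the intersection of $X$ with the $J'$-class of $A$ in $M^{(a)}$, so the induction hypothesis applies. This proves the claim.

By the definition of the degree, $\mathrm{tr}_{\emptyset,\emptyset}(\varphi)$ is a translation of $\varphi$.

**Counting.** An occurrence of $K$ under $d$ interventions gets one copy for each sequence of $d$ records with at most $a$ new readings altogether. Put $m=|\mathcal O|$, and let $q_0$ bound the sizes of the ranges $\mathcal R_0(O)$. There are at most $(mq+1)^a$ choices for the set of new readings. Given this set, each of the $md$ entries has at most $q_0+a+1$ possible values. So the number of copies is at most
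$$(mq+1)^a(q_0+a+1)^{md}=O(q^a).$$

For Theorem 3.2(1), take $\mathcal S_0=\mathcal S$ and never drop a $K$. Use the $r$ formulas $[\iota']\bigwedge_{O\in\mathcal O}O{=}o_O$, one for each tuple of values, in place of the $\delta_{\iota',\rho}$. The same induction applies to the untruncated frame, and a $K$ under $d$ interventions gets $r^d$ copies. ∎

### A.3 Proof of the lower bound in Theorem 4.5

Let $\varphi$ have degree $a\geq1$. By minimality, there are a model $M=\langle\mathcal F,T\rangle$ over an extension $\mathcal S_1$ and a valuation $A_0\in T$ such that
$$\varphi\text{ has different truth values at }A_0\text{ in }M^{(a)}\text{ and in }M^{(a-1)}.\tag{1}$$
Let $Z=\bigcup_{A\in T}Z_I(A)$, which is non-empty by (1). Let $q_1$ bound the number of values of each observable in $\mathcal S_1$.

Fix a finite field $\mathbb L$ with at least $\max(2^{|T|},|Z|)$ elements. Given $q$, let $\mathbb F$ be the largest finite field of characteristic two with
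$$q_1+|Z|\,|\mathbb L|\,|\mathbb F|\le q.$$
For large $q$ this field exists, $|\mathbb F|=\Theta(q)$, and $|\mathbb F|\geq|Z|$. Embed the set $Z$ in both fields, so that polynomials can be evaluated at new readings.

Let $\Gamma$ and $\Pi$ be the sets of polynomials of degree less than $a$ over $\mathbb L$ and over $\mathbb F$ respectively. For $g\in\Gamma$, let $\mathrm{top}(g)$ be its coefficient of degree $a-1$. Put
$$n=|\Pi|=|\mathbb F|^a=\Theta(q^a).$$
We construct an extension and a set of laws for which every translation has at least $n/2$ knowledge operators.

***Step 1: the laws.*** Add to $\mathcal S_1$ an unobserved exogenous variable $H$ with range $\Gamma\times\Pi$. For each $z=(O,o)\in Z$, add to the range of $O$ fresh values $(z,\lambda,\mu)$, with $\lambda\in\mathbb L$ and $\mu\in\mathbb F$. Each observable now has at most $q$ values.

For $(g,x)\in\Gamma\times\Pi$, *encode* a value $o$ of a variable $Y$ as $(z,g(z),x(z))$ if $z=(Y,o)\in Z$, and as $o$ otherwise. *Decoding* replaces $((Y,o),\lambda,\mu)$ by $o$ and leaves other values alone. The new law $F'_V$ decodes its arguments other than $H$, applies $F_V$, and encodes the result using the value of $H$. The only possible new parent is $H$, so $\mathcal F'$ is acyclic.

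For a valuation $A$ over $\mathcal S_1$, let $A^{g,x}$ be its encoding, extended by $H=(g,x)$. If $A\in T$, then $A^{g,x}$ complies with $\mathcal F'$, and
$$(A^{g,x})_\iota=(A_\iota)^{g,x}\qquad(\iota\in I).\tag{2}$$
Indeed, encoding fixes the values of $\mathcal S_0$. So the right-hand side follows $\iota$, keeps the other exogenous values of $A^{g,x}$, and satisfies the remaining equations of $\mathcal F'$.

Encoding also fixes the initial readings of $M$. Hence all the $A^{g,x}$ with $A\in T$ agree on $\mathcal O$, and any non-empty set of them gives a model with laws $\mathcal F'$. By (2), $A^{g,x}$ has the same label as $A$ and has $|Z_J(A)|$ new readings under $J$. Moreover,
$$A^{g,x}\sim_JA'^{\,g',x'}\quad\text{iff}\quad A\sim_JA',\text{ and }g=g'\text{ and }x=x'\text{ on }Z_J(A).\tag{3}$$

***Step 2: the models.*** A *layout* $\sigma$ assigns a set $\sigma(x,\lambda)\subseteq T$ to each $(x,\lambda)\in\Pi\times\mathbb L$, with not all these sets empty. It determines the model $M_\sigma=\langle\mathcal F',T_\sigma\rangle$, where
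$$T_\sigma=\{A^{g,x}:A\in\sigma(x,\mathrm{top}(g))\}.$$
Let $\mathcal N_x$ be the family of non-empty sets $\sigma(x,\lambda)$ with $\lambda\in\mathbb L$. We show that only these families matter to $\varphi$.

Define a frame $\Omega((\mathcal N_x)_x)$ whose points are the triples $(A,N,x)$ with $A\in N\in\mathcal N_x$. Such a point has the label of $A$. Put $(A,N,x)\sim_J(A',N',x')$ if $A\sim_JA'$ and one of the following holds:

- $|Z_J(A)|<a$, and $x,x'$ agree on $Z_J(A)$;
- $|Z_J(A)|=a$, and $x=x'$ and $N=N'$;
- $|Z_J(A)|>a$, and the two triples are equal.

This is a frame, because $Z_J(A)$ is constant on classes, grows with $J$, and is empty for $J=\emptyset$.

**Lemma A.3.** The formula $\varphi$ holds at $A^{g,x}$ in $M_\sigma$ iff it holds at $(A,\sigma(x,\mathrm{top}(g)),x)$ in $\Omega((\mathcal N_x)_x)$.

*Proof.* Since $\varphi$ has degree $a$, we may replace $M_\sigma$ by $M_\sigma^{(a)}$. By Lemma A.2, it suffices to show that the indicated map is a covering. It preserves labels. Consider the $J$-class of $A^{g,x}$.

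If $|Z_J(A)|>a$, both classes are singletons.

If $|Z_J(A)|=a$, then (3) forces $g'=g$ and $x'=x$, because a polynomial of degree less than $a$ is determined by $a$ values. Both classes then correspond to $C_J(A)\cap\sigma(x,\mathrm{top}(g))$.

If $|Z_J(A)|<a$, then (3) shows that the class is mapped into the target class. Let $(A',N',x')$ lie in the target class, and choose $\lambda'$ with $N'=\sigma(x',\lambda')$. By interpolation at no more than $a-1$ points, some $g'\in\Gamma$ with $\mathrm{top}(g')=\lambda'$ agrees with $g$ on $Z_J(A)$. Then $A'^{\,g',x'}$ is a preimage in the class of $A^{g,x}$. ∎

***Step 3: locating a change.*** Adding a fixed polynomial to all $x\in\Pi$, and shifting the families accordingly, is an isomorphism between these frames. Suppose all $\mathcal N_x$ equal one family $\mathcal N$, and $A_0\in N\in\mathcal N$. Then the truth value of $\varphi$ at $(A_0,N,x)$ does not depend on $x$. Call it $v(\mathcal N,N)$.

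Let $\mathcal A$ be the family of all non-empty subsets of $T$, and $\mathcal A_1$ the family of singletons. Inspecting the three clauses above shows that $(A,N,x)\mapsto A$ is a covering onto $M^{(a)}$ when $\mathcal N=\{T\}$, and onto $M^{(a-1)}$ when $\mathcal N=\mathcal A_1$. By (1), the first and last of the values
$$v(\mathcal A_1,\{A_0\}),\qquad v(\mathcal A,\{A_0\}),\qquad v(\mathcal A,T),\qquad v(\{T\},T)$$
differ. So two adjacent values differ.

Choose distinct elements $\lambda_*$ and $\lambda_N$ ($N\in\mathcal A$) of $\mathbb L$. In the layouts below, unspecified sets are empty. Let $\psi$ have $k$ occurrences of $K$ and be a correct translation on the models with laws $\mathcal F'$. Fix its tree from Lemma 3.1.

*The middle two values differ.* Put $\sigma(x,\lambda_N)=N$ for all $N\in\mathcal A$. Choose $\sigma(x,\lambda_*)$ to be $\{A_0\}$ or $T$, independently for each $x$. In all these $2^n$ layouts, every $\mathcal N_x$ is $\mathcal A$. Fix $g$ with $\mathrm{top}(g)=\lambda_*$. The valuations $A_0^{g,x}$ belong to all the models. By Lemma A.3, the truth value of $\varphi$ at $A_0^{g,x}$ reveals the choice made at $x$. So the tree has at least $2^n$ leaves, and $k\geq n$. This case is finished.

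In each of the other two cases we find a family $\mathcal N$, a set $N_0\in\mathcal N$ containing $A_0$, and a non-empty set $N\notin\mathcal N$, such that
$$v(\mathcal N,N_0)\ne v(\mathcal N\cup\{N\},N_0).\tag{4}$$
We also define sets $N_1,N_2$ and a polynomial $\gamma$.

*The first two values differ.* Let $N_0=\{A_0\}$. Pass from $\mathcal A_1$ to $\mathcal A$ by adding one set at a time, in order of size. Some step gives (4), with $|N|\ge2$ and all non-empty proper subsets of $N$ in $\mathcal N$. Split $N$ into two disjoint non-empty parts $N_1,N_2$, and put $\gamma(s,t)=(1-s)(1-t)$.

*The last two values differ.* Let $N_0=T$. Pass from $\{T\}$ to $\mathcal A$ by adding one set at a time. Some step gives (4). Put $N_1=N$, $N_2=T$ and $\gamma(s,t)=(1-s)t$.

***Step 4: parity.*** For $b\in\{0,1\}^\Pi$, take the frame in which $\mathcal N_x$ is $\mathcal N\cup\{N\}$ if $b_x=1$, and $\mathcal N$ otherwise. Let $f(b)=1$ if $\varphi$ holds there at $(A_0,N_0,x)$ for every $x$, and $f(b)=0$ otherwise.

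The function $f$ is invariant under the shift action of the additive group $\Pi$. The order of this group is a power of two, so every orbit on $\{0,1\}^\Pi$ has size one or even size. The only fixed vectors are the two constant ones. By (4), exactly one of them has $f=1$. Hence $|f^{-1}(1)|$ is odd.

In the real multilinear polynomial representing $f$, the coefficient of $\prod_xb_x$ is $\sum_b(-1)^{n-|b|}f(b)$, where $|b|$ counts the ones in $b$. This number is odd, and so it is not zero.

***Step 5: monomials.*** Take Boolean variables $s_x,t_x$ for $x\in\Pi$. Put $\sigma(x,\lambda_{N'})=N'$ for $N'\in\mathcal N$. Let $\sigma(x,\lambda_*)$ be the union of $N_1$, included if $s_x=0$, and $N_2$, included if $t_x=0$. In both cases of Step 3, $\mathcal N_x$ is $\mathcal N\cup\{N\}$ when $\gamma(s_x,t_x)=1$, and $\mathcal N$ otherwise.

Fix $g$ with $\mathrm{top}(g)=\lambda_{N_0}$. The valuations $A_0^{g,x}$ belong to all these models. By Lemma A.3, $\varphi$ holds at all of them iff
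$$f^*(s,t):=f\big((\gamma(s_x,t_x))_{x\in\Pi}\big)$$
equals $1$. Therefore the leaf reached by $T_\sigma$ determines $f^*(s,t)$.

We count the monomials of the unique multilinear polynomial representing $f^*$. The polynomial $\gamma$ has at least two non-constant monomials. A monomial that involves a variable from every pair $\{s_x,t_x\}$ can arise only from the term $\prod_xb_x$ of $f$. By Step 4, $f^*$ has at least $2^n$ monomials.

On the other hand, $T_\sigma$ is the union of a fixed set and one further set for each variable that equals $0$. So the indicator of "$T_\sigma$ misses $Q$" is either identically zero or a product $p$ of variables, possibly empty. In the second case, a node of the tree computes $pf_0+(1-p)f_1$ from the functions $f_0,f_1$ of its children. In the first case it computes $f_1$. By induction, a tree of depth $k$ with constant leaves computes a function with at most $3^k$ monomials.

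Hence $3^k\ge2^n$, and $k\geq n/2$. ∎

**Proof of Corollary 4.7.** Enlarge $\mathcal S_1$ by giving each observable a countably infinite range and adding $H$ with a countably infinite range. For each $q$, the construction above fits into this signature after renaming the fresh values, with the laws treating every unused value as a fixed used one. This does not affect the truth of $\varphi$ in the models $M_\sigma$. Lemma 3.1 does not use finiteness of ranges. So a translation would have at least $n/2$ knowledge operators for arbitrarily large $n$. ∎

### A.4 Proof of Theorem 4.6

If $\mathcal O=\emptyset$, the degree is $0$. Otherwise it suffices to decide, for a given $a$, whether $\varphi$ distinguishes some model $M$ from $M^{(a)}$.

We use the following result of Grädel (1999): the guarded fragment of relational first-order logic with equality has the finite model property, and its satisfiability problem is decidable. In this fragment, quantifiers occur in the forms $\forall\vec v(G\to\chi)$ and $\exists\vec v(G\wedge\chi)$, where $G$ is an atom containing all free variables of $\chi$.

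***Step 1: a static formula.*** Let $\Box_J$ be the box for $\sim_J$. For a modal formula $s$, let $\mathrm{st}_{\iota,J,s}$ commute with the Booleans, and put
$$
\begin{aligned}
\mathrm{st}_{\iota,J,s}(Y{=}y)&=[\iota]Y{=}y, &
\mathrm{st}_{\iota,J,s}(K\chi)&=\Box_J(s\to\mathrm{st}_{\iota,J,s}(\chi)),\\
\mathrm{st}_{\iota,J,s}([e]\chi)&=\mathrm{st}_{\iota',J',s}(\chi), &
\mathrm{st}_{\iota,J,s}([\alpha!]\chi)&=\beta\to\mathrm{st}_{\iota,J,s\wedge\beta}(\chi),
\end{aligned}
$$
where $\beta=\mathrm{st}_{\iota,J,s}(\alpha)$ and $\iota',J'$ are as in Definition 4.2. Suppose $u$ satisfies $s$, and let $X$ be the set of points of $C_J(u)$ that satisfy $s$. By induction, $\mathrm{st}_{\iota,J,s}(\chi)$ holds at $u$ iff $\chi$ holds at $(X,\iota,J,u)$. So $\varphi$ is equivalent on all frames to $\xi:=\mathrm{st}_{\emptyset,\emptyset,\top}(\varphi)$.

***Step 2: patterns.*** The *profile* of a valuation $A$ consists of its label and the tuple $(A_\iota(O))_{(\iota,O)\in I\times\mathcal O}$. Its *pattern* consists of the label and the equalities between entries that belong to the same observable. The pattern determines which entries are new readings, and all the numbers $|Z_J(A)|$. For every other entry, it specifies a value of $\mathcal S_0$ or says that the entry is the initial reading.

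Fix a linear order $<$ on the variables of $\mathcal S_0$. Call a pattern *$<$-possible* if it arises, over some extension, from laws in which the parents in $\mathcal S_0$ of each variable precede it.

The $<$-possible patterns can be listed. Given a valuation $A$ realising one, fix the added exogenous variables at their values in $A$ and remove them. Remove also the added values of observables that occur in no $A_\iota$, letting the laws return a fixed value of $\mathcal S_0$ in their place. This preserves the pattern and respects $<$. At most $|I|$ added values per observable remain, so a finite search suffices.

Conversely, take a finite non-empty list of profiles with $<$-possible patterns and equal initial readings. Realise each pattern without added variables, and rename the added values to match the profile. Extend all these laws to common ranges, treating unfamiliar values as a fixed value of $\mathcal S_0$. Add an exogenous variable that indexes the list and selects the laws. The combined laws respect $<$, so we obtain a model with one valuation for each listed profile.

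***Step 3: a guarded sentence.*** Fix $<$ and a set of $<$-possible patterns whose labels agree on the expressions $[\emptyset]O{=}o$ for $O\in\mathcal O$. There are finitely many such choices. For each chosen pattern $\pi$, take a relation symbol $R_\pi$ with positions $I\times\mathcal O$. Let $\Phi$ be the guarded sentence saying that, in every tuple of $R_\pi$, the equalities between new positions of the same observable are exactly those of $\pi$.

In a finite model of $\Phi$, each pair $(\pi,\vec u)$ with $\vec u\in R_\pi$ describes a profile. Its new readings are taken from $\vec u$, regarded as fresh values. Its other entries are prescribed by $\pi$, using one further fixed value for each initial reading outside $\mathcal S_0$. By Step 2, these pairs correspond to the valuations of a model.

Conversely, every model yields such a structure for one of our choices, by taking its profiles as tuples. This identifies valuations with equal profiles. The identification is a covering, both for the frame and for its truncation, so it preserves truth.

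For each modal formula $\chi$ we define a guarded formula $\chi_\pi(\vec u)$ expressing its truth at $(\pi,\vec u)$. Atoms are decided by $\pi$, and Booleans are kept. Put
$$(\Box_J\chi)_\pi(\vec u)=\bigwedge_{\pi'}\forall\vec v\,\big(R_{\pi'}(\vec w)\to\chi_{\pi'}(\vec w)\big).$$
Here $\pi'$ ranges over the chosen patterns that have the same new positions as $\pi$ within $J\times\mathcal O$, and prescribe the same values on the rest of $J\times\mathcal O$. The tuple $\vec w$ repeats the variables of $\vec u$ at those new positions, and has fresh variables $\vec v$ elsewhere.

Define $\chi^a_\pi$ in the same way, except that $(\Box_J\chi)^a_\pi=\chi^a_\pi$ when $\pi$ has more than $a$ new readings under $J$. This expresses truth in the $a$-truncation. Thus $\varphi$ distinguishes some $M$ from $M^{(a)}$ iff, for one of the finitely many choices, the guarded sentence
$$\Phi\wedge\bigvee_\pi\exists\vec u\,\Big(R_\pi(\vec u)\wedge\neg\big(\xi_\pi(\vec u)\leftrightarrow\xi^a_\pi(\vec u)\big)\Big)$$
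has a finite model. This is decidable. ∎
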